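\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{paralist}
\usepackage{cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\ltot}{l_{\mathit{tot}}}
\newcommand{\lmaxi}{l_{\mathit{max},i}}
\newcommand{\wmax}{w_{\mathit{max}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Route}{\textsc{Route}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\lat}{lat}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Every Request Is Impatient: Parallel and Distributed Load Balancing with Arbitrary Convex Costs and (Almost) Exact Latencies}
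\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a geographically distributed system, a server can relay requests over the network to less loaded servers. An assignment with nearly optimal total response time may still serve some requests very badly. We ask for more: an assignment that is \emph{exactly} optimal once the latency of each link is increased by at most an $\eps$ fraction of that link's own round-trip time.

We give a deterministic algorithm that finds such an assignment, together with prices that certify it. We assume that requests may be relayed over several links, that latencies are polynomially bounded positive integers, and that the total processing time on each server is convex in its load. Server capacities are respected exactly and no request is split. On a network with $m$ servers, link set $E$ and hop diameter $D$, the algorithm takes $\tO(|E|/\eps^2)$ work and $\tO(1/\eps^2)$ depth, or $\tO((D+\sqrt m)/\eps^2)$ rounds of short messages. The total load and the slopes of the load functions enter only through their logarithms. For fixed $\eps$, these bounds are optimal in the worst case up to polylogarithmic factors.

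For symmetric latencies, the assignment is nearly optimal for every subset of the requests simultaneously. In that case the algorithm also finds a pure equilibrium of selfish requests, up to an $\eps$ fraction of the network latency for every request, under arbitrary non-decreasing load functions. To our knowledge, the per-link guarantee at this work and depth is new even for transshipment, where the final loads are given in advance.
\end{abstract}

\section{Introduction}

No user experiences the average response time of a service. An operator can be within one percent of the optimal total while a small region sends all its traffic to the wrong continent, because the loss disappears in the sum. An exactly optimal assignment has no such blind spots, but finding one is a minimum-cost flow problem, and these have resisted work-efficient algorithms of low depth. Latencies, however, are measured quantities. An assignment that is exactly optimal for latencies within the measurement error is as good as the data allows. We show that such an assignment can be computed about as fast as an approximate shortest path.

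We work in the model of Skowron and Rzadca~\cite{SR14}, which generalizes those of~\cite{LLWLA11,SR13}. Each server owns some requests and may relay them at the price of a fixed latency per link. The processing time on a server is given by its \emph{load function}. Skowron and Rzadca describe the optimum by conditions on pairs of servers: no relay would save more than it costs, and every relay that is made pays for itself. They call such an assignment communication-balanced. Their centralized algorithm enforces the conditions up to an additive error, and their distributed algorithm balances random pairs. Both convergence bounds are polynomial in the number of servers, in the total load and in the first two derivatives of the load functions. For a queue, these derivatives blow up near saturation. More recently, Balseiro et al.~\cite{BMW25} proved local stability of gradient descent in a related model with delayed feedback.

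The problem is a convex-cost flow problem, and additive relaxations of its optimality conditions are classical~\cite{BPT97}. Sequentially, minimum-cost flows can be found in almost-linear time~\cite{CKLPPS22}, and a recent preprint gives near-linear time~\cite{NL26}. In parallel, $\tO(|E|+m^{1.5})$ work is achievable with depth $\tO(\sqrt m)$~\cite{BGJV25}. Distributed algorithms with polylogarithmically many rounds are known for approximately minimizing norms of the load vector~\cite{ABL20,BGW26}, an objective without latencies. For selfish routing, Fischer et al.~\cite{FRV10} obtain fast convergence, at a rate that depends on the elasticity of the delay functions, to states that are good for most of the traffic.

When the final loads are prescribed and latencies are symmetric, the problem is called \emph{transshipment}. Following Sherman~\cite{She17} and Becker et al.~\cite{BFKL21}, it was shown that its total cost can be $(1+\eps)$-approximated in near-linear work and polylogarithmic depth~\cite{Li20,ASZ20}, even deterministically~\cite{RGHZL22} and with linear dependence on $1/\eps$~\cite{GKZ25}. Haeupler et al.~\cite{HJLSW25} approximate capacitated undirected minimum-cost flows in almost-linear work and subpolynomial depth. All of these guarantees concern totals. The closest precedents for our guarantee are the strong approximate distances of Rozho\v{n} et al.~\cite{RHMGZ23}, which are exact single-source distances for perturbed lengths, and the fair cuts of Li et al.~\cite{LNPS23}, which are exact minimum cuts for perturbed capacities.

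\medskip
\noindent\textbf{Contributions.}
\begin{inparaenum}[(i)]
\item For convex processing costs and polynomially bounded integer latencies, we compute a multiple-hop assignment that is communication-balanced on \emph{every} link, up to an $\eps$ fraction of that link's round-trip time (Theorem~\ref{thm:main}). For fixed $\eps$ the work is near-linear and the depth is polylogarithmic. The assignment is exactly optimal for perturbed latencies and unperturbed load functions (Proposition~\ref{prop:exact}).
\item For symmetric latencies we derive guarantees for every request and every set of requests (Corollary~\ref{cor:request}). These include an approximate equilibrium for arbitrary non-decreasing load functions.
\item The algorithm runs on the network itself, in a number of rounds that is nearly optimal in the worst case for fixed $\eps$ (Section~\ref{sec:distributed}).
\end{inparaenum}

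The proof has two parts. The first removes the dependence on the load functions. Fast transshipment algorithms tolerate a small violation of flow conservation because it is cheap to repair, whereas a small overload of a server may be arbitrarily expensive. We therefore book each change of load in a cluster that also contains the opposite change. An overload can then be repaired by cancelling bookings, at a cost that depends only on the diameters of their clusters. After this reformulation we apply multiplicative weights in the manner of~\cite{She17,BFKL21,Zuz23}.

The second part turns a guarantee on the total into a guarantee on each link. After each phase we add a small charge for moving away from the current solution. This is the construction behind the variational principles of Ekeland~\cite{Eke74} and of Borwein and Preiss~\cite{BP87}; Allen-Zhu~\cite{All18} used it with quadratic charges to find points with small gradients.

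\section{Preliminaries}

We describe the model, list the problems that it contains, and state the known subroutines that we use.

\subsection{Model}

\noindent\textbf{Servers and links.}\quad
The network is a connected graph $(V,E)$ with $m\ge2$ servers and hop diameter $D$. A link $e$ between $i$ and $j$ has latencies $c_{ij}$ and $c_{ji}$, which are positive integers bounded by a fixed polynomial in $m$. They need not be equal. The \emph{round-trip time} of the link is $w_e=w_{ij}=c_{ij}+c_{ji}$, and $\wmax=\max_e w_e$. We write $\lat(i,j)$ for the least latency of a path from $i$ to $j$, and $d(i,j)$ for the distance with respect to $w$.

\medskip
\noindent\textbf{Requests and flows.}\quad
Server $i$ owns $n_i\in\Z_{\ge0}$ requests, and $\ltot=\sum_i n_i\ge1$. We orient the links arbitrarily. A \emph{flow} $x\in\R^E$ sends $x_e$ requests from $i$ to $j$ over the link $e=(i,j)$; negative values go the other way. Let $(Bx)_i$ be the inflow minus the outflow at $i$. The \emph{load} of $i$ is $l_i(x)=n_i+(Bx)_i$. This is the multiple-hop model of~\cite{SR14}. We use the norm $\|x\|=\sum_e w_e|x_e|$. For $b\in\R^V$ with zero sum, let $W(b)=\min\{\|x\|:Bx=b\}$.

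\medskip
\noindent\textbf{Load functions.}\quad
Server $i$ has an integer capacity $\lmaxi\in[0,\ltot]$, and $\sum_i\lmaxi\ge\ltot$. Under load $l$, a request takes time $f_i(l)$ on average, and all requests together take $h_i(l)=lf_i(l)$. Loads outside $[0,\lmaxi]$ have infinite cost. The \emph{marginal costs} are
\[
\mu_i(k)=h_i(k)-h_i(k-1)\quad(1\le k\le\lmaxi),\qquad \mu_i(0)=-\infty,\qquad \mu_i(\lmaxi+1)=+\infty .
\]
We assume only that each sequence $\mu_i$ is non-decreasing, that is, $h_i$ is convex. An oracle returns any $\mu_i(k)$ in unit time. Let $U\ge1$ bound the absolute values of the finite marginal costs. The notation $\tO(\cdot)$ hides factors polynomial in $\log(m\ltot U/\eps)$.

\medskip
\noindent\textbf{Problem formulation.}\quad
The total response time of a flow is
\[
\cost_c(x)=\sum_i h_i(l_i(x))+\sum_{e=(i,j)}\bigl(c_{ij}\max(x_e,0)+c_{ji}\max(-x_e,0)\bigr).
\]
We relax the pairwise conditions of~\cite{SR14} as follows. Prices take the place of derivatives, which also covers idle and full servers.

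\begin{definition}[Balanced flow]
An integer flow $x$ with loads $l_i\in[0,\lmaxi]$ is \emph{$\eps$-balanced} with prices $p\in\R^V$ if
\begin{align}
&\mu_i(l_i)\le p_i\le\mu_i(l_i+1) &&\text{for every server $i$,}\label{eq:b1}\\
&p_i-p_j\le c_{ij}+\eps w_{ij} &&\text{for every link, in both directions,}\label{eq:b2}\\
&p_i-p_j\ge c_{ij} &&\text{whenever $x$ sends requests over a link from $i$ to $j$.}\label{eq:b3}
\end{align}
\end{definition}

We use the PRAM model and the CONGEST model. In the latter, each server initially knows only its own data and its links. In each round it may send $O(\log m)$ bits over each link.

\begin{theorem}\label{thm:main}
In the model above, for every $\eps\in(0,1]$, an $\eps$-balanced flow and its prices can be computed deterministically with $\tO(|E|/\eps^2)$ work and $\tO(1/\eps^2)$ depth. They can also be computed deterministically in $\tO((D+\sqrt m)/\eps^2)$ CONGEST rounds, after which each server knows its price and the flow on its links.
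\end{theorem}

\subsection{Motivation}\label{sec:motivation}

\noindent\textbf{Queues and batches.}\quad
If $f_i$ is convex and non-decreasing, then $h_i$ is convex. This includes $f_i(l)=1/(s_i-l)$ for a queue with service rate $s_i>\lmaxi$~\cite{LLWLA11} and $f_i(l)=l/(2s_i)$ for batches~\cite{SR13}. Divisible load is treated in Corollary~\ref{cor:divisible}.

\medskip
\noindent\textbf{Selfish requests.}\quad
Theorem~\ref{thm:main} applies to any non-decreasing sequences $\mu_i$. The choice $\mu_i(k)=f_i(k)$ corresponds to Rosenthal's potential~\cite{Ros73} and describes requests that minimize their own response times. Here $f_i$ has to be non-decreasing but need not be convex.

\medskip
\noindent\textbf{Transport.}\quad
If all finite marginal costs are zero, the task is to move given supplies to sinks with hard capacities. If the capacities also sum to $\ltot$, it is transshipment. Conditions~\eqref{eq:b2} and~\eqref{eq:b3} are then approximate complementary slackness on every edge.

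\subsection{Known subroutines}

\begin{theorem}[Rozho\v{n} et al.~\cite{RGHZL22}, with~\cite{REGH22} for (b) and~\cite{AV84} for the parallel case of (d)]\label{thm:tools}
In a connected undirected graph with polynomially bounded positive integer weights $w$, each of the following can be done deterministically with $\tO(|E|)$ work and $\tO(1)$ depth, and also in $\tO(D+\sqrt m)$ CONGEST rounds.
\begin{compactenum}[(a)]
\item Given $b\in\R^V$ with zero sum, find a flow $u=\Route(b)$ and a potential $\psi\in\R^V$ such that $Bu=b$, $|\psi_i-\psi_j|\le d(i,j)$ for all $i,j$, and $\|u\|\le2\langle\psi,b\rangle\le2W(b)$.
\item Given $r\ge1$, find $O(\log m)$ families of disjoint connected clusters such that every ball of radius $r$ lies in some cluster and every cluster has diameter at most $\beta r$. Here $\beta=\log^{O(1)}m$.
\item Given disjoint connected clusters and one number per vertex, compute the sum in each cluster and make it known to the cluster's vertices.
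\item Given a subgraph with even degrees, orient it so that in-degrees equal out-degrees.
\end{compactenum}
\end{theorem}

A \emph{step} consists of one call to one of these subroutines, together with $\tO(1)$ local operations for each server and each link. Local operations include exchanging a number across a link and summing over the links of a server. We will show that $\tO(1/\eps^2)$ steps suffice.

\section{Characterization of the problem}

We first show what balance implies. Above all, it implies exact optimality for nearby latencies.

\begin{proposition}\label{prop:exact}
Let $x$ be $\eps$-balanced with prices $p$, and let $c'_{ij}=\max(c_{ij},p_i-p_j)$. Then $c_{ij}\le c'_{ij}\le c_{ij}+\eps w_{ij}$, and $x$ minimizes $\cost_{c'}$ over integer flows. If $c$ is symmetric, the same holds for the symmetric latencies $c'_{ij}=\max(c_{ij},|p_i-p_j|)$. Moreover, $\cost_c(x)\le\cost_c(y)+\eps\|y\|$ for every integer flow $y$.
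\end{proposition}
\begin{proof}
The bounds on $c'$ follow from~\eqref{eq:b2}. Let $y_{ij}\ge0$ be the amount that $y$ sends over a link from $i$ to $j$. Then
\[
\cost_{c'}(y)=\langle p,n\rangle+\sum_i\bigl(h_i(l_i(y))-p_il_i(y)\bigr)+\sum_{i,j}(c'_{ij}-p_i+p_j)\,y_{ij}.
\]
By~\eqref{eq:b1}, each term of the first sum is smallest when $y=x$. Each term of the second sum is non-negative, and by~\eqref{eq:b3} it vanishes when $y=x$. Finally, $\cost_c(x)\le\cost_{c'}(x)\le\cost_{c'}(y)\le\cost_c(y)+\eps\|y\|$.
\end{proof}

A flow says how many requests cross each link. The next lemma finds their destinations. On a complete network with the triangle inequality, this gives a solution in the single-hop model of~\cite{SR14}. The proof is a deterministic version, for acyclic flows, of the shortcutting used in~\cite{AKL24}.

\begin{lemma}\label{lem:single}
Given an $\eps$-balanced flow with prices $p$, we can compute with $\tO(|E|)$ work and $\tO(1)$ depth how many requests of each owner are processed on each server. The loads are unchanged, and $p_i-p_j\ge\lat(i,j)$ whenever $j$ processes a request of $i$.
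\end{lemma}
\begin{proof}
View the flow as a list of arcs carrying positive amounts. Number the servers by decreasing price. By~\eqref{eq:b3}, each arc goes to a higher number. The \emph{level} of an arc is the most significant bit in which the numbers of its ends differ; in that bit the tail has $0$ and the head has $1$. An arc is \emph{final} if no arc enters its tail and none leaves its head. To \emph{splice} incoming with outgoing arcs at a server, we pair up their amounts by prefix sums until one side is used up, and replace each pair by a direct arc. Each new arc exhausts an old one, so the list does not grow.

Suppose that all arcs of level below $k$ are final. First, each server with outgoing arcs of level $k$ splices them with all its incoming arcs. The latter have level above $k$, because they are not final and bit $k$ of the server is $0$. Then each server with incoming arcs of level $k$ splices them with all its outgoing arcs, which have level above $k$ for the same reasons. In each of the two passes, an arc is handled by at most one server, and all new arcs have level above $k$. Final arcs stay final, and the surviving arcs of level $k$ become final.

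After $O(\log m)$ stages, no server both sends and receives. A sender $i$ then sends $n_i-l_i\le n_i$ requests and keeps the rest. Each arc stands for a directed path of the original flow, so summing~\eqref{eq:b3} along that path completes the proof.
\end{proof}

\begin{corollary}\label{cor:request}
Let the latencies be symmetric. With $\tO(|E|/\eps^2)$ work and $\tO(1/\eps^2)$ depth we can assign the requests to servers, along shortest paths and within capacities, so that the following hold.
\begin{compactenum}[(a)]
\item For every request, with owner $i$ and server $j$, and for every server $k$,
\[
\lat(i,j)+\mu_j(l_j)\le(1+\eps)\lat(i,k)+\mu_k(l_k+1).
\]
\item Reassigning any set $S$ of requests lowers the total response time by at most $\eps$ times the total network latency of the requests of $S$ after the reassignment.
\end{compactenum}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps/2$, and then Lemma~\ref{lem:single}. Since $w_{ij}=2c_{ij}$, summing~\eqref{eq:b2} along a shortest path gives
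\begin{equation}\label{eq:request}
\lat(i,j)+p_j\le p_i\le(1+\eps)\lat(i,k)+p_k .
\end{equation}
Together with~\eqref{eq:b1}, this is (a). By~\eqref{eq:b1} and convexity, a reassignment changes $\sum_i h_i(l_i)$ by at least the sum of $p_k-p_j$ over the requests of $S$, where $j$ and $k$ are the old and the new server. Summing~\eqref{eq:request} over $S$ gives (b).
\end{proof}

For $\mu_i=f_i$, part (a) says that no request can gain more by switching servers than an $\eps$ fraction of its new network latency.

\section{A parallel algorithm}

We prove a slightly more general statement, in which links have convex costs with bounded slopes. The symbol $\partial g(\alpha)$ denotes the set of subgradients of $g$ at $\alpha$.

\begin{theorem}\label{thm:general}
For each link $e$, let $g_e:\R\to[0,\infty)$ be convex, $\frac32w_e$-Lipschitz and linear between consecutive integers, with $g_e(0)=0$ and with an oracle for its slopes. For every $\eps\in(0,1]$, we can compute in $\tO(1/\eps^2)$ steps an integer flow $x$ with loads $l_i\in[0,\lmaxi]$ and prices $p$ that satisfy~\eqref{eq:b1} and
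\[
\dist\bigl(p_i-p_j,\ \partial g_e(x_e)\bigr)\le\eps w_e\qquad\text{for every link }e=(i,j).
\]
\end{theorem}

Flows are real-valued until Section~\ref{sec:rounding}. We use exact arithmetic here and discuss precision in Section~\ref{sec:distributed}.

\subsection{Reading prices from loads}

We first modify the load functions so that a price can be read from an approximately known load. The modification will be undone at the end.

We may assume that $\eps$ is a power of two. Let $\tau=\eps/8$ and $P=3m\wmax$, and let $\kappa$ be the largest power of two not exceeding $\tau/(2mP)$. Let $M_i(q)$ be the number of $k\in\{1,\dots,\lmaxi\}$ with $\mu_i(k)\le q$. Server $i$ can evaluate it by binary search. In $O(\log(2U/\eps))$ steps, bisection finds the least $q\in\tau\Z$ with $\sum_iM_i(q)\ge\ltot$. We subtract this $q$ from all marginal costs, which only shifts the prices. From now on,
\begin{equation}\label{eq:normal}
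\sum_iM_i(-\tau)<\ltot\le\sum_iM_i(0).
\end{equation}
For $q\in\tau\Z\cap[-P,P]$, put $L_i(q)=M_i(q)+\kappa q/\tau$. For $l\in\R$, let $\bar\mu_i(l)$ be the least such $q$ with $l\le L_i(q)$, or $P$ if there is none. Let $\bar h_i(l)=\int_0^l\bar\mu_i$.

\begin{lemma}\label{lem:smooth}
The functions $\bar h_i$ have the following properties.
\begin{compactenum}[(a)]
\item $\bar h_i$ is convex and $P$-Lipschitz on $\R$, and it is minimized at $M_i(0)$.
\item If $|l-l'|<\kappa$, then every subgradient of $\bar h_i$ at $l'$ is within $\tau$ of $\bar\mu_i(l)$.
\item If $\sum_il_i=\ltot$, then $\min_i\bar\mu_i(l_i)\le0\le\max_i\bar\mu_i(l_i)$.
\item If $q=\bar\mu_i(l)$ and $|q|<P$, then $l$ is within $1/(2m)$ of the interval $[M_i(q-\tau),M_i(q)]$.
\end{compactenum}
\end{lemma}
\begin{proof}
The function $\bar\mu_i$ is a staircase rising from $-P$ to $P$. Its jumps have height $\tau$ and are at least $\kappa$ apart, and it is positive exactly to the right of $L_i(0)=M_i(0)$. This gives (a) and (b). By~\eqref{eq:normal}, some server has $l_i\le L_i(0)$ and some server has $l_i>L_i(-\tau)$, which gives (c). In (d) we have $L_i(q-\tau)<l\le L_i(q)$, and $|L_i-M_i|\le\kappa P/\tau\le1/(2m)$.
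\end{proof}

In the next two subsections we minimize a function
\begin{equation}\label{eq:F}
F(x)=G(x)+H(x),\qquad G(x)=\sum_eG_e(x_e),\qquad H(x)=\sum_i\bar h_i(l_i(x)).
\end{equation}
Here each $G_e$ is convex and $2w_e$-Lipschitz, and its subgradients can be computed in $\tO(1)$ time. The slopes of $H$ are as large as $P$, so the number of iterations must not depend polynomially on them.

\subsection{Balancing within clusters}

We apply Theorem~\ref{thm:tools}(b) for $r=1,2,4,\dots$ until $r\ge m\wmax$, taking $\beta$ to be a positive integer. This gives $Q=O(\log^2m)$ families, so each server lies in at most $Q$ clusters. Clusters from different families are treated as distinct. For a cluster $C$ built for radius $r$, we set $d_C=\beta r$ and fix a center $o_C\in C$. Thus $d(i,o_C)\le d_C$ for $i\in C$, and
\begin{equation}\label{eq:cover}
\text{any two servers $i\ne j$ lie in a common cluster $C$ with } d_C\le2\beta\,d(i,j).
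\end{equation}

The following lemma gives each cluster a reference price. Either the marginal costs stay close to these prices, apart from a small total error, or balancing within the clusters makes progress.

\begin{lemma}\label{lem:local}
Given a flow $x$ with loads $l$, we can compute in $\tO(1)$ steps a flow $x^+$ and a price $\pi_C$ for each cluster with the following property. There are numbers $s_{iC}\ge0$, with total $s(x)=\sum_C\sum_{i\in C}s_{iC}$, such that $F(x^+)\le F(x)-s(x)/Q$ and
\begin{equation}\label{eq:ref}
\bar h_i(l_i+\alpha)-\bar h_i(l_i)\ge\pi_C\alpha-4d_C|\alpha|-s_{iC}\qquad\text{for all $C$, $i\in C$ and $\alpha\in\R$.}
\end{equation}
\end{lemma}
\begin{proof}
Let $k_{iC}(\alpha)=\bar h_i(l_i+\alpha)-\bar h_i(l_i)+4d_C|\alpha|$. This function is convex and piecewise linear. Its slopes are multiples of $\tau$, the least being $-P-4d_C$ and the greatest $P+4d_C$. For each $\pi\in\tau\Z$ in this range, the minimizers of $k_{iC}(\alpha)-\pi\alpha$ form an interval, which server $i$ finds by evaluating $L_i$. The intervals for consecutive values of $\pi$ share an endpoint, and together they cover $\R$.

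Bisection therefore finds a $\pi_C$ for which the sum of the intervals over $i\in C$ contains $0$. By interpolation we choose points $\alpha^C_i$ in these intervals with $\sum_{i\in C}\alpha^C_i=0$. Put $s_{iC}=\pi_C\alpha^C_i-k_{iC}(\alpha^C_i)$. Then~\eqref{eq:ref} holds by the choice of $\alpha_i^C$, and its case $\alpha=0$ shows that $s_{iC}\ge0$.

Extend each $\alpha^C$ by zeros, and let $b=\frac1Q\sum_C\alpha^C$ and $x^+=x+\Route(b)$. Routing through the centers shows that $W(b)\le\frac1Q\sum_{C,i}d_C|\alpha^C_i|$, and $G$ increases by at most $4W(b)$. As each server is in at most $Q$ clusters, convexity of $\bar h_i$ gives
\[
F(x^+)-F(x)\le\frac1Q\sum_C\sum_{i\in C}k_{iC}(\alpha^C_i)=-\frac{s(x)}Q.\qedhere
\]
\end{proof}

\subsection{Balancing across clusters}

Fix a flow $x$ with loads $l$, and the prices from Lemma~\ref{lem:local}. We build a substitute for $F$ near $x$ whose Lipschitz constant is an absolute constant.

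\medskip
\noindent\textbf{Ports.}\quad
A \emph{port} is a pair $v=(i,\sigma)$ with $\sigma\in\{+1,-1\}$. Server $i$ gains load through $(i,+1)$ and sheds load through $(i,-1)$. For $\alpha\ge0$, let $a^0_v(\alpha)=\bar h_i(l_i+\sigma\alpha)-\bar h_i(l_i)$. We raise the slopes of this convex function to a threshold:
\[
\theta_v=\max_{C\ni i}(\sigma\pi_C-4d_C),\qquad a_v(\alpha)=\int_0^\alpha\max\bigl((a_v^0)',\theta_v\bigr).
\]
The slopes below $\theta_v$ occur on an initial interval, so $a_v(\alpha)-a^0_v(\alpha)=\theta_v\alpha_0-a^0_v(\alpha_0)$ for some $\alpha_0\in[0,\alpha]$. Applying~\eqref{eq:ref} to the cluster that attains $\theta_v$, we get
\begin{equation}\label{eq:clip}
a^0_v\le a_v\le a^0_v+\sum_{C\ni i}s_{iC}.
\end{equation}
For $\alpha,\alpha'\ge0$, convexity gives $\bar h_i(l_i-\alpha'+\alpha)-\bar h_i(l_i-\alpha')\le\bar h_i(l_i+\alpha)-\bar h_i(l_i)$. Hence
\begin{equation}\label{eq:ports}
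\bar h_i(l_i+\alpha-\alpha')-\bar h_i(l_i)\le a_{(i,+1)}(\alpha)+a_{(i,-1)}(\alpha').
\end{equation}

\medskip
\noindent\textbf{Bookings.}\quad
A \emph{booking} $z$ has an entry $z_{vC}\ge0$ for each port $v=(i,\sigma)$ and each cluster $C\ni i$. The entry is the load that passes through $v$ in exchange with other members of $C$. Let $\|z\|=\sum_{v,C}d_C|z_{vC}|$. With $\mathbf 1_i$ denoting a unit vector, and $v=(i,\sigma)$ in all sums, define
\begin{align*}
A(z)&=\sum_v\Bigl(a_v\Bigl(\sum_Cz_{vC}\Bigr)-\sigma\sum_C\pi_Cz_{vC}\Bigr),\\
\Delta(z)&=\sum_Cd_C\Bigl|\sum_v\sigma z_{vC}\Bigr|,\qquad\qquad
b(z)=\sum_{v,C}\sigma z_{vC}(\mathbf 1_i-\mathbf 1_{o_C}).
\end{align*}
We need three facts about these quantities.
\begin{compactenum}[(P1)]
\item If $\Delta(z)=0$, the terms with $\pi_C$ and with $o_C$ cancel. Then $A(z)=\sum_va_v(\sum_Cz_{vC})$ and $b(z)_i=\sum_C(z_{(i,+1)C}-z_{(i,-1)C})$.
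\item For any bookings $z,z'$, both $W(b(z)-b(z'))$ and $|\Delta(z)-\Delta(z')|$ are at most $\|z-z'\|$.
\item If $0\le z'\le z$, then $A(z')\le A(z)+4\|z-z'\|$. Indeed, every slope of $a_v$ is at least $\sigma\pi_C-4d_C$.
\end{compactenum}
By (P3), cancelling a booking is always cheap. Honoring one may be expensive, so we let a server refuse it for a fee:
\[
\widehat A(z)=\min_{0\le z'\le z}\bigl(A(z')+12\|z-z'\|\bigr).
\]
For a flow $y$ and a booking $z$, our substitute for the change in $F$ is the convex function
\[
\Psi(y,z)=G(x+y)-G(x)+\widehat A(z)+8\Delta(z).
\]

\begin{lemma}\label{lem:envelope}
For every booking $z$, local operations yield a minimizer $z'$ in the definition of $\widehat A(z)$, and a subgradient of $\widehat A$ at $z$ whose entry $(v,C)$ lies in $[-4d_C,12d_C]$.
\end{lemma}
\begin{proof}
The minimization separates over ports. Fix $v=(i,\sigma)$, omit it from the indices, and put $\omega_C=\sigma\pi_C+12d_C$. Apart from the linear term $-\sigma\sum_C\pi_Cz_C$, the objective is
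\[
a_v\Bigl(\sum_Cz'_C\Bigr)+\sum_C\omega_C(z_C-z'_C).
\]
Accept load in order of decreasing $\omega_C$, for as long as the right slope of $a_v$ at the accepted total is below the current $\omega_C$. This gives $z'$ with total $\alpha$. It also gives a subgradient $\lambda$ of $a_v$ at $\alpha$ such that $z'_C=z_C$ if $\omega_C>\lambda$ and $z'_C=0$ if $\omega_C<\lambda$. If $\alpha=0$, we take $\lambda$ to be the right slope at $0$, so that always $\lambda\ge\theta_v$. The breakpoints of $a_v$ are given by $L_i$, so this takes $\tO(1)$ time.

For any $0\le\tilde z'\le\tilde z$ we have
\[
a_v\Bigl(\sum_C\tilde z'_C\Bigr)+\sum_C\omega_C(\tilde z_C-\tilde z'_C)\ge a_v(\alpha)-\lambda\alpha+\sum_C\min(\lambda,\omega_C)\tilde z_C,
\]
with equality for $(\tilde z',\tilde z)=(z',z)$. Thus $z'$ is a minimizer, and the numbers $\min(\lambda,\omega_C)-\sigma\pi_C\in[-4d_C,12d_C]$ form a subgradient.
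\end{proof}

The next two lemmas compare $\Psi$ with $F$ in the two directions.

\begin{lemma}\label{lem:repair}
Given $y$, $z$ and a flow $u$ with $Bu=b(z)-By$, we can compute in $\tO(1)$ steps a flow $x'$ with $F(x')-F(x)\le\Psi(y,z)+2\|u\|$.
\end{lemma}
\begin{proof}
Let $z'$ be the minimizer from Lemma~\ref{lem:envelope}. In each cluster, compare the totals that $z'$ books at gaining and at shedding ports, and scale the larger side down to match the smaller. The result $z''\le z'$ has $\Delta(z'')=0$. By (P2),
\[
\|z'-z''\|=\Delta(z')\le\Delta(z)+\|z-z'\|.
\]
Let $u'=\Route(b(z'')-b(z))$, so that $\|u'\|\le2\|z-z''\|$. Put $x'=x+y+u+u'$. Its loads are $l+b(z'')$. By (P1) and~\eqref{eq:ports}, $H(x')-H(x)\le A(z'')$. Using the Lipschitz bound on $G$ and then (P3),
\begin{align*}
F(x')-F(x)&\le G(x+y)-G(x)+2\|u\|+4\|z-z''\|+A(z'')\\
&\le G(x+y)-G(x)+2\|u\|+A(z')+4\|z-z'\|+8\|z'-z''\|\\
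&\le G(x+y)-G(x)+2\|u\|+A(z')+12\|z-z'\|+8\Delta(z).
\end{align*}
The last line equals $\Psi(y,z)+2\|u\|$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $x^*$ be any flow and let $y^*=x^*-x$. There is a booking $z^*$ with $b(z^*)=By^*$, $\|z^*\|\le4\beta\|y^*\|$ and $\Psi(y^*,z^*)\le F(x^*)-F(x)+s(x)$.
\end{lemma}
\begin{proof}
Decompose $y^*$ into cycles and paths that follow its direction on every link, where each path leads from a server $i$ with $(By^*)_i<0$ to a server $j$ with $(By^*)_j>0$. For a path from $i$ to $j$ carrying $\alpha$, take the cluster $C$ given by~\eqref{eq:cover}. Add $\alpha$ to both $z^*_{(i,-1)C}$ and $z^*_{(j,+1)C}$. This adds at most $4\beta\alpha\,d(i,j)$ to $\|z^*\|$, which proves the norm bound.

By construction $\Delta(z^*)=0$ and $b(z^*)=By^*$. Each server $i$ uses at most one of its ports, with total $|(By^*)_i|$. So (P1) and~\eqref{eq:clip} give $\widehat A(z^*)\le A(z^*)\le H(x^*)-H(x)+s(x)$.
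\end{proof}

\begin{lemma}\label{lem:global}
Given $R\ge\eta>0$, we can compute in $\tO(R^2/\eta^2)$ steps a flow $x'$ such that
\[
F(x')\le F(x^*)+s(x)+\eta\qquad\text{for every $x^*$ with }\|x^*-x\|\le R .
\]
\end{lemma}
\begin{proof}
Let $\mathcal K=\{(y,z):z\ge0,\ \|y\|+\|z\|\le5\beta R\}$. It contains the point $\xi^*=(y^*,z^*)$ of Lemma~\ref{lem:compare}. It is the convex hull of $\nu\le1+2|E|+2mQ$ points: the origin and scaled coordinate vectors. We run $K$ iterations of multiplicative weights with these points as experts.

In iteration $k$, let $\xi_k=(y_k,z_k)$ be the weighted average of the experts. Theorem~\ref{thm:tools}(a), applied to $b(z_k)-By_k$, returns a flow $u_k$ and a potential $\psi_k$. Define the convex function
\[
\Psi_k(y,z)=\Psi(y,z)+4\langle\psi_k,\,b(z)-By\rangle .
\]
Then $\Psi(\xi_k)+2\|u_k\|\le\Psi_k(\xi_k)$ and $\Psi_k(\xi^*)=\Psi(\xi^*)$. In $\tO(1)$ steps we compute a subgradient $\nabla_k$ of $\Psi_k$ at $\xi_k$. Its entry for a link $e$ is at most $(2+4)w_e$ in absolute value. By Lemma~\ref{lem:envelope}, its entry $(v,C)$ is at most $(12+8+4)d_C$ in absolute value. We charge each expert $\xi$ the loss $\langle\nabla_k,\xi\rangle$, which lies in $[-120\beta R,120\beta R]$.

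For losses in $[-1,1]$ and $K\ge4\ln\nu$, the average regret of multiplicative weights is at most $2\sqrt{(\ln\nu)/K}$~\cite{AHK12}. Hence, for a suitable $K=O(\beta^2R^2\eta^{-2}\log\nu)$,
\[
\frac1K\sum_k\bigl(\Psi_k(\xi_k)-\Psi(\xi^*)\bigr)\le\frac1K\sum_k\langle\nabla_k,\xi_k-\xi^*\rangle\le240\beta R\sqrt{\frac{\ln\nu}K}\le\eta .
\]
Let $y,z,u$ be the averages of $y_k,z_k,u_k$. Then $Bu=b(z)-By$, and convexity gives $\Psi(y,z)+2\|u\|\le\Psi(\xi^*)+\eta$. Lemmas~\ref{lem:repair} and~\ref{lem:compare} complete the proof.
\end{proof}

\subsection{Convergence}

Lemma~\ref{lem:global} gives only moderate accuracy relative to the radius $R$. We obtain high accuracy by changing the objective so that the radius shrinks along with the error.

Let $\gamma_t=2^{-t}m\ltot P$. Choose an integer $T=O(\log(m\ltot/\eps))$ and a power of two $\delta=\Omega(\eps/T)$ such that
\begin{equation}\label{eq:params}
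(T+1)\delta\le\eps/2\qquad\text{and}\qquad\gamma_T/\delta\le\kappa/2 .
\end{equation}
Algorithm~\ref{alg:main} computes flows $x_0,\dots,x_T$, which define the objectives
\[
F_0(x)=\sum_eg_e(x_e)+H(x),\qquad F_{t+1}(x)=F_t(x)+\delta\|x-x_t\|\quad(0\le t\le T).
\]
By~\eqref{eq:params}, all of them have the form~\eqref{eq:F}.

\begin{algorithm}[t]
\small
$x_0\leftarrow0$\;
\For{$t\leftarrow0$ \KwTo $T-1$}{
  $F\leftarrow F_{t+1}$; \ $x\leftarrow x_t$\;
  \For{$r\leftarrow1$ \KwTo $8Q$}{
    apply Lemma~\ref{lem:local} to $x$, obtaining $x^+$ and the cluster prices\;
    apply Lemma~\ref{lem:global} to $x$ with $R=3\gamma_t/\delta$ and $\eta=\gamma_t/8$, obtaining $x'_r$\;
    $x\leftarrow x^+$\;
  }
  $x_{t+1}\leftarrow$ the average of $x'_1,\dots,x'_{8Q}$\;
}
read the prices and round the flow $x_T$ (Section~\ref{sec:rounding})\;
\caption{Computing a balanced flow.}
\label{alg:main}
\end{algorithm}

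\begin{lemma}\label{lem:phases}
The flow $x_T$ is computed in $\tO(1/\eps^2)$ steps. The function $F_{T+1}$ has a minimizer $\hat x$, and $\|\hat x-x_T\|\le\kappa/2$.
\end{lemma}
\begin{proof}
We show by induction that $F_t(x_t)\le\inf F_t+\gamma_t$. For $t=0$, use $g_e\ge0=g_e(0)$ and Lemma~\ref{lem:smooth}(a): the gap is at most $P\sum_i|n_i-M_i(0)|\le\gamma_0$.

Assume the claim for $t$. Since $F_{t+1}(x_t)=F_t(x_t)$, every flow $x$ satisfies
\begin{equation}\label{eq:growth}
F_{t+1}(x)\ge F_{t+1}(x_t)-\gamma_t+\delta\|x-x_t\| .
\end{equation}
So $F_{t+1}$ has a minimizer $x^*$, and every flow that is no worse than $x_t$ lies within $\gamma_t/\delta$ of $x_t$. This applies to $x^*$. By Lemma~\ref{lem:local}, it also applies to the flow $x^{(r)}$ with which the $r$-th inner iteration starts. Thus $\|x^*-x^{(r)}\|\le2\gamma_t/\delta\le R$, and Lemma~\ref{lem:global} gives
\[
F_{t+1}(x'_r)\le F_{t+1}(x^*)+s(x^{(r)})+\gamma_t/8 .
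\]
The $r$-th inner iteration lowers $F_{t+1}(x)$ by at least $s(x^{(r)})/Q$, and by~\eqref{eq:growth} the total decrease is at most $\gamma_t$. So the average of $s(x^{(r)})$ over the $8Q$ iterations is at most $\gamma_t/8$. By convexity,
\begin{equation}\label{eq:slack}
F_{t+1}(x_{t+1})\le F_{t+1}(x^*)+\gamma_t/4 .
\end{equation}
As $\gamma_{t+1}=\gamma_t/2$, this proves the claim for $t+1$.

The statement about $\hat x$ follows from~\eqref{eq:growth} for $t=T$ and from~\eqref{eq:params}. There are $8QT=\tO(1)$ inner iterations in all, each with $R/\eta=24/\delta=\tO(1/\eps)$.
\end{proof}

\subsection{Rounding}\label{sec:rounding}

We round with Cohen's method~\cite{Coh95}, applied to the loads as well as to the links.

\begin{lemma}\label{lem:round}
Let $\Phi(x)=\sum_e\Phi_e(x_e)+\sum_i\Phi_i(l_i(x))$, where each term is linear between consecutive integers and its slopes can be computed locally. Given a flow whose entries are multiples of $2^{-J}$, we can compute in $O(J)$ steps an integer flow on which $\Phi$ is no larger.
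\end{lemma}
\begin{proof}
Add a copy $i'$ of each server and an arc from $i$ to $i'$ that carries $l_i(x)$. Join the copies by a copy of a spanning tree, and send these amounts along it to its root. The net outflow of every vertex is now an integer.

Suppose that all values are multiples of $2^{-k}$, where $k\ge1$. The arcs whose values are odd multiples form a subgraph with even degrees. Orient it by Theorem~\ref{thm:tools}(d), and push $2^{-k}$ either along the orientation or against it. Both pushes preserve all net outflows, so the arc from $i$ to $i'$ still carries the load of $i$. Both make all values multiples of $2^{-k+1}$. Each changed value stays between the same two integers, so the two pushes change $\Phi$ by opposite amounts. We choose one that does not increase $\Phi$, and repeat for $k=J,\dots,1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Round the entries of $x_T$ to multiples of $2^{-J}$, with $J=\tO(1)$ large enough that the result $\tilde x$ has $\|\tilde x-\hat x\|<\kappa$. As $w_e\ge1$, each load under $\tilde x$ differs from the load under $\hat x$ by less than $\kappa$. Each server computes $q_i=\bar\mu_i(l_i(\tilde x))$.

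The flow $\hat x$ minimizes $F_{T+1}$, a sum of finite convex functions. By the sum rule for subgradients, there are $\hat q_i\in\partial\bar h_i(l_i(\hat x))$ and $\chi_e\in\partial g_e(\hat x_e)$ such that $|\hat q_i-\hat q_j-\chi_e|\le(T+1)\delta w_e$ for every link $e=(i,j)$. Lemma~\ref{lem:smooth}(b) gives $|q_i-\hat q_i|\le\tau$. Therefore
\begin{equation}\label{eq:q}
|q_i-q_j-\chi_e|\le\tfrac12\eps w_e+2\tau\le\tfrac34\eps w_e .
\end{equation}
In particular, $|q_i-q_j|\le2w_e$ on every link. By connectivity and Lemma~\ref{lem:smooth}(c), $|q_i|\le2m\wmax<P$ for all $i$.

Define
\[
I_i=[M_i(q_i-\tau),M_i(q_i)],\qquad I_e=\bigl\{\alpha:\dist(q_i-q_j,\partial g_e(\alpha))\le\tfrac34\eps w_e\bigr\}.
\]
These are closed intervals whose finite endpoints are integers, and $\hat x_e\in I_e$ by~\eqref{eq:q}. Let
\[
\Phi(x)=\sum_e\dist(x_e,I_e)+\sum_i\dist(l_i(x),I_i).
\]
By Lemma~\ref{lem:smooth}(d), $\Phi(\tilde x)\le\kappa+\frac12<1$. On a unit interval, the slope of $\dist(\cdot,I_e)$ is found by comparing the slope of $g_e$ with $q_i-q_j\pm\frac34\eps w_e$. So Lemma~\ref{lem:round} applies and gives an integer flow $x$ with $\Phi(x)<1$. Since $\Phi(x)$ is an integer, it is zero. Thus $x_e\in I_e$, and the loads satisfy $l_i\in I_i\subseteq[0,\lmaxi]$.

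Finally, $l_i\in I_i$ means that $\mu_i(l_i)\le q_i$ and $\mu_i(l_i+1)>q_i-\tau$. The price $p_i=\min(q_i,\mu_i(l_i+1))$ therefore satisfies~\eqref{eq:b1} and lies in $(q_i-\tau,q_i]$. Passing from $q$ to $p$ changes each difference by at most $\tau\le\frac14\eps w_e$, which proves the bound on the links.
\end{proof}

To obtain an $\eps$-balanced flow, we apply Theorem~\ref{thm:general} with accuracy $\eps/2$ to
\begin{equation}\label{eq:g}
g_e(\alpha)=\bigl(c_{ij}+\tfrac\eps2w_e\bigr)\max(\alpha,0)+\bigl(c_{ji}+\tfrac\eps2w_e\bigr)\max(-\alpha,0),\qquad e=(i,j).
\end{equation}
Every subgradient of $g_e$ lies between its two slopes, which gives~\eqref{eq:b2}. If $x_e\ne0$, the subgradient is unique, which gives~\eqref{eq:b3}. This proves the parallel part of Theorem~\ref{thm:main}.

The result extends to the divisible load of~\cite{SR14}, where the dependence on the derivatives also becomes polylogarithmic.

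\begin{corollary}\label{cor:divisible}
Suppose that load is divisible, $n_i$ and $\lmaxi$ are integers, and $h_i$ is convex on $[0,\lmaxi]$ with $|h_i'|\le U$ and $h_i''\le U$. In $\tO(1/\eps^2)$ steps we can compute latencies $c'$ with $c_{ij}\le c'_{ij}\le c_{ij}+\eps w_{ij}$, and a flow that minimizes $\cost_{c'}$ exactly over all real flows.
\end{corollary}
\begin{proof}
Split each request into $N=\lceil8U/\eps\rceil$ parts, with marginal costs $N(h_i(k/N)-h_i((k-1)/N))$. Apply Theorem~\ref{thm:general} with accuracy $\eps/4$ to the link costs~\eqref{eq:g}, and divide the flow by $N$. By~\eqref{eq:b1}, each price is within $U/N\le\eps/8$ of a subgradient of $h_i$ at the resulting load; recall that $h_i=\infty$ outside $[0,\lmaxi]$. Replace the prices by these subgradients. The error on link $e$ is still at most $\eps w_e/2$, so~\eqref{eq:b2} and~\eqref{eq:b3} hold. The proof of Proposition~\ref{prop:exact} now applies to all real flows.
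\end{proof}

\section{Distributed algorithm}\label{sec:distributed}

Algorithm~\ref{alg:main} never needs to collect the input in one place. Each server keeps its own load function, its bookings and their expert weights. The data of a link is kept by both its ends. Servers interact only through their links and through the subroutines of Theorem~\ref{thm:tools}.

\subsection{Round complexity}

\begin{proof}[Proof of the distributed part of Theorem~\ref{thm:main}]
There are $\tO(1/\eps^2)$ steps, each taking $\tO(D+\sqrt m)$ rounds. In Lemma~\ref{lem:round} we use a breadth-first tree. The auxiliary graph then has $2m$ vertices and diameter $O(D)$, and the network simulates it with constant overhead.

It remains to bound the lengths of the numbers. Let $Z=m\ltot/\eps$, with $\eps$ a power of two. After the initial bisection, all flows, bookings and prices, and also $1/\gamma_T$, are at most $Z^{O(1)}$. The same holds for potentials, once they are shifted to vanish at a fixed server. Fix a sufficiently small power of two $\zeta=Z^{-\Theta(1)}$. We keep expert weights with relative precision $\zeta$. We round the results of all divisions and of \Route{} to multiples of $\zeta$, letting one server absorb the error when a vector must sum to zero. All slopes and breakpoints of $G_e$, $\bar h_i$ and $a_v$ are then multiples of $\zeta$, so their subgradients at the rounded points are exact.

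The functions $F$ and $\Psi_k$ are $Z^{O(1)}$-Lipschitz in every coordinate, and the regret bound holds for every sequence of losses. Thus the inequalities of Lemmas~\ref{lem:local} and~\ref{lem:global} hold for the points actually computed, up to an additive error $Z^{O(1)}\zeta$. Within each phase, these errors are absorbed by the spare $\gamma_t/4$ in~\eqref{eq:slack} and the spare $\gamma_t/\delta$ in the radius $R$. So the induction of Lemma~\ref{lem:phases} is unchanged, and numbers of $\tO(1)$ bits suffice.
\end{proof}

\subsection{Optimality}

For fixed $\eps$, the work of the parallel algorithm is nearly the size of the input. Neither term in the number of rounds can be removed.

\begin{proposition}\label{prop:lower}
Even with one request, symmetric latencies and $\eps=1$, computing an $\eps$-balanced flow requires $\Omega(D)$ rounds on paths, and $\sqrt m/\log^{O(1)}m$ rounds on some networks with $D=O(\log m)$.
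\end{proposition}
\begin{proof}
On a path, put the request in the middle and the only unit of capacity at one of the ends. The middle server must learn which end that is.

In a general network, put the request at $s$ and the only unit of capacity at $t$, with zero processing time. By Proposition~\ref{prop:exact}, the cost of a $1$-balanced flow is between $\lat(s,t)$ and $3\lat(s,t)$. It can be summed in $O(D)$ rounds. Das Sarma et al.~\cite{DHK12} showed that approximating a weighted $s$--$t$ distance within any constant factor requires $\sqrt m/\log^{O(1)}m$ rounds on networks of diameter $O(\log m)$.
\end{proof}

\section{Conclusions}

With convex processing costs and multiple-hop relaying, the entire error of a fast load-balancing algorithm can be attributed to the latencies, link by link. The load functions and capacities are honored exactly, and their steepness affects the running time only polylogarithmically. Each server can check the result by comparing its price with its own marginal costs and with the prices of its neighbors.

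Three limitations remain. First, our dependence on the accuracy is $1/\eps^2$, while $1/\eps$ suffices for the total cost of transshipment~\cite{GKZ25}. A polylogarithmic dependence would decide bipartite perfect matching in near-linear work and polylogarithmic depth: take unit latencies, unit supplies on one side, unit capacities on the other, and $\eps<1/m$. Second, our single-hop result needs the triangle inequality. Third, the distributed algorithm is synchronous and assumes that servers do not fail, whereas the gossip algorithm of~\cite{SR14} needs only two live servers at a time. We do not know whether that robustness can be combined with the guarantees proved here.

\end{document}
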